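\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Near}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact Unlearning of Overparameterized Networks\\ with Few Retrainings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When many models fit the training data, a natural target for machine unlearning is the simplest model that interpolates the retained samples. Block, Mokhtari and Shakkottai proposed this target and recovered it for linear models and linear networks. We show that, after a small random perturbation, it can be maintained exactly for wide nonlinear networks. We measure the norm from a Gaussian initialization and add a truncated exponential variable to the margin required of each sample. For any dataset that can be fit with slack, and any deletion order chosen independently of these random numbers, removing all $n$ samples one at a time then takes only $O(\log^2 n)$ retrainings in expectation. Every other request is answered by a membership test. The hidden factor depends on the norm-to-margin ratio and the size of one unit, but not on the width, and it is optimal up to logarithms for general units. For ReLU networks of any fixed depth, the maintained model can be given path norm within a factor $1+\eta$ of the minimum on the retained data. The analysis needs no linearization, smoothness or distributional assumption. Training is treated as a subroutine, and a variant of the method calls it only approximately and only on subsets of polylogarithmic size.
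\end{abstract}

\section{Introduction}

A deployed model may receive many requests to forget training samples. \emph{Exact unlearning} \cite{CY15,GGVZ19} requires that, after each request, the model be distributed as if it had been trained on the remaining data alone. Retraining every time meets this requirement, but $n$ requests then cost $n$ training runs. The central question is how much of this work can be avoided without giving up accuracy.

For strongly convex losses, the minimizer is unique and moves little when one sample is removed, which leads to efficient approximate methods \cite{GGHM20,SAKS21}. Neural networks are usually \emph{overparameterized}, so that many parameter vectors fit the data. Block, Mokhtari and Shakkottai \cite{BMS25} argued that the target in this regime should be the interpolator of least complexity on the retained data. They recover the minimum-norm interpolator for linear models and linear networks. For nonlinear two-layer networks they obtain an interpolator with a bounded number of neurons, and they leave deep nonlinear networks open.

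Nonlinear networks present two obstacles. First, the training problem is nonconvex, so removing even an inactive constraint can move its global minimizer. Second, a badly ordered sequence of requests can remove an active constraint every time. We show that overparameterization and a little randomness overcome both. With a random initialization, a wide network behaves as a strongly convex model in its outputs, even when its units travel far from where they started. With exponential margins, a sample that matters at all has a constant chance of accounting for a fixed share of the optimal norm. Only a few deletions can each remove such a share.

\textbf{Theoretical Contributions.} Our main result (Theorem~\ref{th:main}) applies to any network that averages many Lipschitz units, each of which may be a deep subnetwork. It maintains the exact global minimizer of the perturbed problem with $O(\log^2n)$ expected retrainings in total, for fixed norm, margin and unit size. For two-layer perceptrons with fixed output weights, the bound is also independent of the input dimension (Corollary~\ref{cor:two}). For depth-$L$ ReLU networks, the maintained model has nearly the least path norm among interpolators of that depth and any width (Theorem~\ref{th:deep}). For general units, no interpolating learner can improve our count by more than logarithmic factors (Theorem~\ref{th:lower}).

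\textbf{Algorithmic Contributions.} The method stores the samples whose constraints are nearly tight and retrains only when one of them is deleted. A second version tolerates an inexact trainer and runs it only on small subsets (Theorem~\ref{th:practice}). Over $\Omega(n)$ requests, it uses polylogarithmically many model evaluations per request.

\textbf{Related work.} Exact recovery under overparameterization is known for linear predictors \cite{BMS25,MUSO}. The closest nonlinear result is due to Melamed, Yehudai and Vardi \cite{MYV25}. For two-layer ReLU networks on nearly orthogonal data, they show that one ascent step lands near an approximate KKT point of the retained problem. Other nonconvex guarantees are approximate and use smoothness or stability assumptions \cite{MK24,Gun26}. General exact methods shard the data \cite{SISA} or use total variation stability \cite{UMRRA21}. For smooth convex losses in dimension $d$, the latter retrains on a fraction $\rho$ of requests with excess empirical risk $O(\min\{(\rho n)^{-1/2},(\sqrt d/(\rho n))^{4/5}\})$. If $n$ requests are to cause polylogarithmically many retrainings, this bound decays only logarithmically. We assume that the data can be fit, and we keep zero training error.

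It is classical that deleting a non-support vector leaves a support vector machine unchanged \cite{CP00}. Deleting a support vector brings in new ones, which \cite{LSS25} avoids by relaxing the definition of unlearning. We keep the standard definition and store the retained data, as exact unlearning can require \cite{CGRSS25}.

Several of our tools come from other settings. Charging violations to the growth of the optimal norm is a mistake-bound argument \cite{LL02,SS07}. Exponential noise makes online algorithms switch rarely \cite{KV05}, and it has been applied to the right-hand sides of linear programs \cite{KS06}. Random linear perturbations act as smoothing \cite{ALST14} and stabilize nonconvex minimizers \cite{AGH19,SN20}. Our Lemma~\ref{lm:curv} belongs to this line, and its use of an auxiliary Gaussian is close to that in \cite[Theorem~14.2]{Haz}. Duality gaps are known to shrink with the number of parallel branches \cite{ZSS19}, and our working sets follow the greedy coresets of \cite{HRZ07}.

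\section{Sequential Unlearning in Overparameterized Settings}
\label{sec:setting}

We consider networks with $N$ units,
\[
f(\theta,x)=\frac1N\sum_{j=1}^N g(\theta_j,x),\qquad \theta_j\in\R^p,\qquad \|\theta\|_N^2=\frac1N\sum_{j=1}^N\|\theta_j\|^2 .
\]
A unit $g$ can be one neuron or a deep subnetwork. The number of parameters $Np$ may exceed the number of samples by any amount. Appendix~\ref{app:notation} collects further notation.

Sample $i\in[n]$ is represented by a function $h_i:\R^p\to\R$. Its \emph{slack} is $H_i(\theta)=\frac1N\sum_j h_i(\theta_j)$, and $\theta$ \emph{interpolates} a set $S\subseteq[n]$ if $H_i(\theta)\ge0$ for all $i\in S$. For binary classification we take $h_i(u)=y_i\,g(u,x_i)-1$, so that interpolation means $y_if(\theta,x_i)\ge1$. Regression to tolerance $\epsilon>0$ uses the two functions $\epsilon\pm(g(u,x)-y)$ for each sample, and multiclass classification uses one function for each wrong label. In these cases $n$ counts constraints, and the constraints of one sample are deleted together.

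\begin{assumption}\label{as:lip}
Each $h_i$ is $G$-Lipschitz, and $h_i(u)=h_i(P_iu)$ for an orthogonal projection $P_i$ of rank $k\ge1$.
\end{assumption}

The second condition always holds with $k=p$. A unit that is Lipschitz on a closed convex set of weights meets the first once its weights are projected onto that set.

\subsection{Exactness and Cost}

The retain set $S$ starts as $[n]$, and each request removes a nonempty forget set $F\subseteq S$. The sequence of requests may depend arbitrarily on the data and the algorithm. As in \cite{GGVZ19,UMRRA21}, it is \emph{oblivious}, meaning independent of the algorithm's random numbers. Unlearning is \emph{exact} if the model after each request has the same law as the learner's output on $S$. Our first measure of cost is the number of requests that cause retraining. All hyperparameters, including the size bound $n\ge3$, are fixed in advance.

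\subsection{The Unperturbed Target Can Change at Every Request}

The target of \cite{BMS25} is fragile even on easy data.

\begin{proposition}\label{pr:fragile}
Let $x_i=(n+i)/(2n)\in\R$ and $y_i=1$, and delete the samples in increasing order. For bias-free ReLU networks of any depth and width, the interpolator of least parameter norm changes at every request.
\end{proposition}

The function $2x$ interpolates these data for every $n$. A bound on the norm is therefore not enough to limit the number of retrainings.

\section{Our Proposed Framework}
\label{sec:framework}

Fix a slack $\gamma>0$ and an initialization scale $\sigma>0$, and set $\tau=\gamma/(4\ln n)$. Before training, draw independently
\[
\theta^0_j\sim\mathcal N(0,\sigma^2I_p),\qquad b_i=\min\{\tau E_i,\gamma/2\},\quad E_i\sim\mathrm{Exp}(1).
\]
The threshold $b_i$ is stored with sample $i$ and erased with it. Our target is
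\begin{equation}\label{eq:target}
\theta(S)=\argmin_\theta\ \|\theta-\theta^0\|_N^2\qquad\text{s.t.}\quad H_i(\theta)\ge b_i\quad\forall i\in S .
\end{equation}
We break ties lexicographically, and we set $\theta(S)=\theta^0$ if the problem is infeasible. Setting $\sigma=\gamma=0$ would give the minimum-norm interpolator.

Along with the model we store a certificate. Let
\[
T_0(S)=\{i\in S: H_i(\theta(S))\le b_i+\tau\}.
\]
We put $T(S)=T_0(S)$ if \eqref{eq:target} is feasible and $\theta(T_0(S))=\theta(S)$, and $T(S)=S$ otherwise. \emph{Training} on $S$ means computing $(\theta(S),T(S))$, which takes two solves of \eqref{eq:target}. The unlearning rule is as follows.
\begin{quote}
Given $F$, erase its samples. If $F\cap T(S)=\emptyset$, keep the model and the certificate. Otherwise, train on $S\setminus F$.
\end{quote}

\begin{lemma}\label{lm:exact}
For every $(\theta^0,b)$ and every sequence of requests, the stored pair is always $(\theta(S),T(S))$ for the current retain set $S$.
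\end{lemma}

The whole state thus coincides with that of a fresh run on the retained data with the same random numbers. In particular, unlearning is exact. It remains to show that the certificate is rarely hit.

\section{Theoretical Guarantees}

We first state the general bound, then specialize it to two model classes, and finally show that it is nearly optimal. All proofs are in the appendix.

\subsection{General Units}

We measure the complexity of $S$ by how far an infinitely wide network must move to fit it with slack $\gamma$:
\[
D(S)^2=\inf\big\{\E\|u-\xi\|^2:\ \xi\sim\mathcal N(0,\sigma^2I_p),\ \ \E h_i(u)\ge\gamma\ \ \forall i\in S\big\}.
\]
The infimum is over joint laws of $(\xi,u)$.

\begin{theorem}\label{th:main}
Suppose Assumption~\ref{as:lip} holds. Let $D\ge\max\{D([n]),\gamma/G\}$ be finite, and define
\begin{equation}\label{eq:K}
K=128\Big(\frac{GD}{\gamma}\Big)^2\Big(k+\frac{\sqrt k\,D}{\sigma}\Big)\ln^2n .
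\end{equation}
There is an absolute constant $C$ such that the following hold for every width $N\ge CK^8(1+G\sigma/\gamma)^2$.
\begin{enumerate}[(i)]
\item For every oblivious sequence of requests, the expected total number of retrainings is at most $21K$.
\item With probability at least $1-1/n$, simultaneously for all $S\subseteq[n]$, the model $\theta(S)$ interpolates $S$ and $\|\theta(S)-\theta^0\|_N^2\le D(S)^2+D^2/K$.
\item For every fixed $S$, we have $\E|T(S)|\le21K$.
\end{enumerate}
\end{theorem}

The bound in (i) does not depend on the number of requests or on the width. The proof has three steps. At infinite width, adding a constraint that is violated by $\tau$ raises the optimal squared distance by at least $D^2/K$, so this happens at most $K$ times when the deletions are read backwards. Next, the exponential tail makes ``nearly tight'' only a constant factor more likely than ``violated by $\tau$.'' Finally, at the stated width, the outputs of $\theta(S)$ track the infinite-width outputs for all $2^n$ sets $S$ at once.

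Part (iii) also gives a test error bound. Suppose classification data are i.i.d.\ and $D([n])\le D$ almost surely. By Lemma~\ref{lm:exact}, the model $\theta([n-1])$ can misclassify sample $n$ only if $n\in T([n])$. By symmetry, its expected test error is at most $21K/n$.

For small $\sigma$, the target has nearly minimum norm. Let $B(S)^2$ be the infimum of $\E\|u\|^2$ over laws of $u$ with $\E h_i(u)\ge\gamma$ for all $i\in S$. Every network of any width that fits $S$ with slack $\gamma$ has norm at least $B(S)$.

\begin{corollary}\label{cor:norm}
Let $B\ge\max\{B([n]),\gamma/G\}$, $\eta\in(0,1]$ and $\sigma=\eta B/\sqrt p$. Then Theorem~\ref{th:main} holds with
\[
K=O\big(\eta^{-1}\sqrt{kp}\,(GB/\gamma)^2\ln^2n\big).
\]
With probability at least $1-2/n$, every $S$ satisfies $\|\theta(S)\|_N^2\le B(S)^2+13\eta B^2$.
\end{corollary}

Here the units may move much farther than their initial size, so the result is not confined to the kernel regime.

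\subsection{2-Layer Perceptron}

In this subsection and the next, we consider binary classification with $x_i\in\R^m$ and $\|x_i\|\le1$. Let $\nu_2(S)$ be the infimum of $\frac12(\|c\|^2+\|A_1\|_F^2)$ over ReLU networks $c^\top(A_1x)_+$ of any width that interpolate $S$.

\begin{corollary}\label{cor:two}
\begin{enumerate}[(a)]
\item \emph{Fixed output weights.} Let $g((a,a'),x)=\phi(a^\top x)-\phi(a'^\top x)$ with $\phi$ $1$-Lipschitz. Suppose that some network of any width and of norm at most $B$, where $B\ge\gamma$, fits the data with slack $2\gamma$. For $\sigma=\gamma/2$, Theorem~\ref{th:main} holds with $D=B$ and
$K=O((B/\gamma)^3\ln^2n)$.
\item \emph{Both layers trained.} Let $\nu_2([n])<M$ and $\eta\in(0,1]$. Let $g((c,a),x)=c\,(a^\top x)_+$, with $(c,a)$ first projected onto the ball of radius $2\sqrt M$. For suitable $\gamma$ and $\sigma$, Theorem~\ref{th:main} holds with $K=O(mM^2\eta^{-3}\ln^2n)$. With probability at least $1-2/n$, every $f(\theta(S),\cdot)$ is a ReLU network that interpolates $S$ and has $\frac12(\|c\|^2+\|A_1\|_F^2)\le\nu_2(S)+27\eta M$.
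\end{enumerate}
\end{corollary}

In part (a), neither the number of retrainings nor the required width depends on the input dimension.

\subsection{\texorpdfstring{$L$}{L}-Layer ReLU Network}

Consider networks $c^\top(A_{L-1}(\cdots(A_1x)_+\cdots))_+$. Their \emph{path norm} \cite{NTS15} is $|c|^\top|A_{L-1}|\cdots|A_2|\,a$, where absolute values are entrywise and $a$ lists the Euclidean norms of the rows of $A_1$. It is at most the product of the Frobenius norms of the layers. Let $\nu_L(S)$ be its infimum over depth-$L$ networks of any width that interpolate $S$. For $L=2$, this agrees with the definition above.

\begin{theorem}\label{th:deep}
Let $L\ge2$, $\eta\in(0,1/2]$ and $\nu_L([n])<M$. There are $g$, $\gamma$ and $\sigma$, depending only on $(m,L,M,\eta)$, such that $f(\theta,\cdot)$ is always a depth-$L$ ReLU network and Theorem~\ref{th:main} holds with
\[
K\le m\,(LM/\eta)^{O(L)}\ln^2n .
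\]
With probability at least $1-2/n$, for every nonempty $S$, the network $f(\theta(S),\cdot)$ interpolates $S$ and has path norm at most $(1+7\eta)\,\nu_L(S)$.
\end{theorem}

The maintained network consists of parallel branches. The hypothesis and the benchmark $\nu_L(S)$ both allow arbitrary fully connected networks.

\subsection{A Nearly Matching Lower Bound}

\begin{theorem}\label{th:lower}
Let $q\ge4$ be a power of two, $p\ge\log_2(2q)$, $B=8\sqrt q$ and $n=q\lfloor p/\log_2(2q)\rfloor$. There are a $1$-Lipschitz unit with $p$ parameters and inputs $x_1,\dots,x_n$ such that, for $\gamma=1$, every labeling has $B([n])\le B$ and the following holds. Take any learner that classifies its training set correctly with probability at least $3/4$, and any exact unlearning method for it. For some labeling, deleting samples $n,\dots,1$ changes the model at least
$n/4=\Omega(pB^2/\log B)$
times in expectation.
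\end{theorem}

The same bound holds for larger datasets, by adding duplicates that are deleted first. On these instances, Corollary~\ref{cor:norm} with $\eta=1$ gives $O(pB^2\ln^2n)$ retrainings.

\section{From Theory to Practice}

So far, each retraining solves \eqref{eq:target} exactly on the full retain set. Both requirements can be relaxed. An \emph{$\varepsilon$-trainer} $\textsc{Solve}(W)$ is a function of $\theta^0$ and of the samples in $W$ with their thresholds. Whenever \eqref{eq:target} is feasible for $W$, it returns a feasible point whose objective is within $\varepsilon$ of optimal. Given $\delta\in(0,1)$, Algorithm~\ref{alg} uses the parameters
\[
\omega_1=\frac{\delta\tau}{42K},\qquad \omega=\frac{\omega_1^2}{12K\tau},\qquad J=\Big\lfloor\frac{K\tau^2}{\omega^2}\Big\rfloor+1 .
\]

\begin{algorithm}[t]
\caption{Unlearning with an inexact trainer}\label{alg}
\begin{algorithmic}[1]
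\Procedure{Train}{$S$}
\State $W\gets\emptyset$
\For{$J$ rounds}
\State $\tilde\theta\gets\textsc{Solve}(W)$
\If{some $i\in S$ has $H_i(\tilde\theta)<b_i-2\omega$} add the first such $i$ to $W$
\Else\ \textbf{break}
\EndIf
\EndFor
\State $T\gets\{i\in S:H_i(\tilde\theta)\le b_i+\tau\}$
\State Store $T$ and the model $\textsc{Solve}(T)$, and discard $W$ and $\tilde\theta$
\EndProcedure
\Procedure{Unlearn}{$F$}
\State $S\gets S\setminus F$
\If{$F\cap T\ne\emptyset$} \Call{Train}{$S$}
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:practice}
There is an absolute constant $C'$ such that the following holds in the setting of Theorem~\ref{th:main}. Let $\bar K=(K/\delta)^{C'}$, $N\ge\bar K(1+G\sigma/\gamma)^2$ and $\varepsilon\le D^2/\bar K$. Run Algorithm~\ref{alg} on any oblivious sequence of requests.
\begin{enumerate}[(i)]
\item The requests cause at most $21K$ calls to \textsc{Train} in expectation. Each makes at most $\bar K$ passes over the data and $\bar K$ trainer calls.
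\item With probability at least $1-2/n$, every trainer call involves at most $\bar K$ samples, and every stored model satisfies the conclusions of Theorem~\ref{th:main}(ii). If $\textsc{Solve}(W)=\theta(W)$ for all $W$, then on this event every stored model is $\theta(S)$.
\item After any given request, with probability at least $1-\delta-2/n$, the stored model and certificate are identical to those of a fresh call $\textsc{Train}(S)$ with the same random numbers.
\end{enumerate}
\end{theorem}

For fixed $\delta$ and fixed complexity parameters, forgetting the entire dataset one sample at a time therefore takes $n\operatorname{polylog}n$ model evaluations, together with $\operatorname{polylog}n$ training runs on $\operatorname{polylog}n$ samples each.

\section{Conclusion}

After a small perturbation, the minimum-norm interpolator of a wide nonlinear network can be maintained exactly with few retrainings, and for general units our count is optimal up to logarithms. The guarantee has limits. It bounds total cost, so a given request may still force retraining, and it is informative only when $K$ is small compared with $n$. It assumes oblivious requests, access to the retained data, and positive slack, which excludes regression with zero tolerance. It also assumes a trainer that gets close to the global optimum, and we do not claim that gradient descent does so. We have not optimized the required width. Adaptive requests and the Frobenius norm of deep fully connected networks remain open.

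\begin{thebibliography}{99}\small
\bibitem{ALST14} J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
\bibitem{AGH19} N. Agarwal, A. Gonen, E. Hazan. Learning in non-convex games with an optimization oracle. COLT, 2019.
\bibitem{Bar93} A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
\bibitem{BMS25} J. L. Block, A. Mokhtari, S. Shakkottai. Machine unlearning under overparameterization. arXiv:2505.22601, 2025.
\bibitem{BLM13} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{SISA} L. Bourtoule et al. Machine unlearning. IEEE S\&P, 2021.
\bibitem{CY15} Y. Cao, J. Yang. Towards making systems forget with machine unlearning. IEEE S\&P, 2015.
\bibitem{CP00} G. Cauwenberghs, T. Poggio. Incremental and decremental support vector machine learning. NeurIPS, 2000.
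\bibitem{CGRSS25} Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, A. Shetty. The space complexity of learning-unlearning algorithms. COLT, 2025.
\bibitem{GGVZ19} A. Ginart, M. Guan, G. Valiant, J. Zou. Making AI forget you: Data deletion in machine learning. NeurIPS, 2019.
\bibitem{Gun26} S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328, 2026.
\bibitem{GGHM20} C. Guo, T. Goldstein, A. Hannun, L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.
\bibitem{HRZ07} S. Har-Peled, D. Roth, D. Zimak. Maximum margin coresets for active and noise tolerant learning. IJCAI, 2007.
\bibitem{Haz} E. Hazan. \emph{Introduction to Online Convex Optimization}. arXiv:1909.05207, revised version.
\bibitem{KV05} A. Kalai, S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci., 2005.
\bibitem{KS06} J. Kelner, D. Spielman. A randomized polynomial-time simplex algorithm for linear programming. STOC, 2006.
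\bibitem{LL02} Y. Li, P. Long. The relaxed online maximum margin algorithm. Machine Learning, 2002.
\bibitem{LW86} N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem{LSS25} L. Lu, A. Sekhari, K. Sridharan. System-aware unlearning algorithms: Use lesser, forget faster. ICML, 2025.
\bibitem{MYV25} O. Melamed, G. Yehudai, G. Vardi. Provable unlearning with gradient ascent on two-layer ReLU neural networks. arXiv:2510.14844, 2025.
\bibitem{MK24} S. Mu, D. Klabjan. Rewind-to-delete: Certified machine unlearning for nonconvex functions. arXiv:2409.09778, 2024.
\bibitem{NTS15} B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
\bibitem{SAKS21} A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. NeurIPS, 2021.
\bibitem{SS07} S. Shalev-Shwartz, Y. Singer. A primal-dual perspective of online learning algorithms. Machine Learning, 2007.
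\bibitem{SN20} A. S. Suggala, P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. ALT, 2020.
\bibitem{UMRRA21} E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT, 2021.
\bibitem{MUSO} R. Yang et al. MUSO: Achieving exact machine unlearning in over-parameterized regimes. Machine Learning, 2025.
\bibitem{ZSS19} H. Zhang, J. Shao, R. Salakhutdinov. Deep neural networks with multi-branch architectures are intrinsically less non-convex. AISTATS, 2019.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{General Notation}
\label{app:notation}

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for a standard basis vector, and $S\pm i$ for $S$ with $i$ added or removed. Throughout, $\xi\sim\mathcal N(0,\sigma^2I_p)$ and $R(\theta)=\frac12\|\theta-\theta^0\|_N^2$. In the setting of Theorem~\ref{th:main}, put
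\[
\Lambda=8G^2\big(k+\sqrt k\,D/\sigma\big),\qquad A=2D^2/\gamma .
\]
Since $n\ge3$ and $\gamma\le GD$,
\begin{equation}\label{eq:const}
K=\Lambda D^2/\tau^2\ge128\ln^2n,\qquad \tau\le\gamma/4,\qquad \Lambda A\le K\tau/2,\qquad \frac\gamma\Lambda\le\min\Big\{A,\frac{\sigma}{8G\sqrt k}\Big\}.
\end{equation}
We use Hoeffding's inequality and two Gaussian inequalities \cite{BLM13}. If $\varphi$ is $G'$-Lipschitz and $\zeta\sim\mathcal N(0,\sigma^2I)$ in any dimension, then
\[
\operatorname{Var}\varphi(\zeta)\le\sigma^2\,\E\|\nabla\varphi(\zeta)\|^2,\qquad \Pr\big(\varphi(\zeta)-\E\varphi(\zeta)\ge s\big)\le e^{-s^2/(2\sigma^2G'^2)} .
\]
We call these the Poincar\'e inequality and Gaussian concentration.

\section{Minimum Norm Solutions at Infinite Width}

\subsection{Smoothing by the Initialization}

For $\alpha\in\R^n$, let $h_\alpha=\sum_i\alpha_ih_i$ and
\[
\psi_\alpha(\xi)=\max_u\Big\{h_\alpha(u)-\tfrac12\|u-\xi\|^2\Big\},\qquad \Phi(\alpha)=\E\psi_\alpha(\xi).
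\]
The maximum is attained because $h_\alpha$ is Lipschitz. Substituting $u=\xi+v$ shows that $\psi_\alpha$ is $G\|\alpha\|_1$-Lipschitz. The function $\psi_\alpha(\xi)+\frac12\|\xi\|^2$ is a maximum of affine functions of $\xi$, and every maximizer $u$ is a subgradient of it. Hence, for almost every $\xi$, the maximizer $u_\alpha=u_\alpha(\xi)$ is unique and
\begin{equation}\label{eq:disp}
u_\alpha-\xi=\nabla\psi_\alpha(\xi),\qquad \|u_\alpha-\xi\|\le G\|\alpha\|_1 .
\end{equation}
Define $\mu_i(\alpha)=\E h_i(u_\alpha)$ and $r(\alpha)^2=\E\|u_\alpha-\xi\|^2$. The function $\Phi$ is finite and convex. Using $u_\alpha$ as a candidate in $\psi_{\alpha'}$ gives
\begin{equation}\label{eq:sub}
\Phi(\alpha')\ge\ip{\alpha'}{\mu(\alpha)}-\tfrac12r(\alpha)^2,\qquad\text{with equality if }\alpha'=\alpha .
\end{equation}
For $i\in[n]$ and $t\in\R$, define the remainder
\[
X_{\alpha,i,t}(\xi)=\psi_{\alpha+te_i}(\xi)-\psi_\alpha(\xi)-t\,h_i(u_\alpha).
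\]
Using any $u$ as a candidate in $\psi_{\alpha+te_i}$ and rearranging gives
\begin{equation}\label{eq:compare}
t\big(h_i(u)-h_i(u_\alpha)\big)\le\tfrac12\|u-\xi\|^2-\tfrac12\|u_\alpha-\xi\|^2+h_\alpha(u_\alpha)-h_\alpha(u)+X_{\alpha,i,t}(\xi).
\end{equation}
The maximizer can jump when $\alpha$ changes. The next lemma shows that the remainder is nevertheless quadratic on average.

\begin{lemma}\label{lm:curv}
Almost surely, $0\le X_{\alpha,i,t}\le|t|\,G^2(2\|\alpha\|_1+|t|)$. If $|t|\le\sigma/(2G\sqrt k)$, then
\[
\E X_{\alpha,i,t}=\Phi(\alpha+te_i)-\Phi(\alpha)-t\mu_i(\alpha)\le4G^2\big(k+\sqrt k\,r(\alpha)/\sigma\big)t^2 .
\]
In particular, $\Phi$ is differentiable and $\nabla\Phi=\mu$.
\end{lemma}

\begin{proof}
Write $X=X_{\alpha,i,t}$ and assume $t\ne0$. Taking $u=u_\alpha$ in \eqref{eq:compare} gives $X\ge0$. Using $u_{\alpha+te_i}$ as a candidate in $\psi_\alpha$ gives $X\le t\big(h_i(u_{\alpha+te_i})-h_i(u_\alpha)\big)$. The pointwise bound now follows from \eqref{eq:disp}.

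Fix $\xi$ and define, for $v\in\R^p$,
\begin{align*}
\beta(v)&=\max_u\Big\{h_\alpha(u)-\tfrac12\|u-\xi\|^2+\ip{v}{u-u_\alpha}\Big\}-\psi_\alpha(\xi)\\
&=\psi_\alpha(\xi+v)-\psi_\alpha(\xi)-\ip{v}{u_\alpha-\xi}+\tfrac12\|v\|^2 .
\end{align*}
The first form shows that $\beta$ is convex and nonnegative. Let $\mathbb S$ be the sphere of radius $G|t|$ in the range of $P_i$. By Assumption~\ref{as:lip},
\[
t\big(h_i(u)-h_i(u_\alpha)\big)\le G|t|\,\|P_i(u-u_\alpha)\|=\max_{v\in\mathbb S}\ip{v}{u-u_\alpha},
\]
so $X\le\max_{v\in\mathbb S}\beta(v)$.

Let $Z\sim\mathcal N(0,a\sigma^2P_i)$ be independent of $\xi$, where $a\sigma^2=\frac\pi2G^2t^2$. Every $v\in\mathbb S$ equals $\E[Z\mid\ip Zv>0]$, and the conditioning event has probability $1/2$. Jensen's inequality and $\beta\ge0$ give $\beta(v)\le2\E_Z\beta(Z)$. Therefore
\begin{equation}\label{eq:heat}
\E X\le2\big(\E\psi_\alpha(\xi+Z)-\E\psi_\alpha(\xi)\big)+ka\sigma^2 .
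\end{equation}

Let $\rho$ be the density of $\xi+Z$ with respect to the law of $\xi$. Our condition on $t$ gives $a\le\pi/(8k)$, so $ka^2\le1/2$. A Gaussian integral yields
\[
\E\rho(\xi)^2=(1-a^2)^{-k/2}\le(1-ka^2)^{-1/2}\le1+ka^2 .
\]
By Cauchy--Schwarz, the Poincar\'e inequality and \eqref{eq:disp},
\[
\E\psi_\alpha(\xi+Z)-\E\psi_\alpha(\xi)=\operatorname{Cov}\big(\rho(\xi),\psi_\alpha(\xi)\big)\le\sqrt k\,a\,\sigma\,r(\alpha).
\]
Substituting in \eqref{eq:heat} gives $\E X\le\frac\pi2G^2t^2\big(k+2\sqrt k\,r(\alpha)/\sigma\big)$, which implies the stated bound. It follows that $\partial_i\Phi=\mu_i$. A convex function whose partial derivatives all exist is differentiable.
\end{proof}

\subsection{The Dual Problem}

For thresholds $b'\in[0,3\gamma/4]^n$ and $S\subseteq[n]$, let
\begin{equation}\label{eq:dual}
V_{b'}(S)=\max\big\{\ip\alpha{b'}-\Phi(\alpha):\ \alpha\ge0,\ \operatorname{supp}\alpha\subseteq S\big\}.
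\end{equation}

\begin{lemma}\label{lm:dual}
The maximum is attained, and every maximizer $\alpha$ satisfies the following.
\begin{enumerate}[(a)]
\item $\|\alpha\|_1\le A$, and $0\le V_{b'}(S)=\frac12r(\alpha)^2\le\frac12D(S)^2\le\frac12D^2$.
\item $\mu_i(\alpha)\ge b'_i$ for all $i\in S$, with equality when $\alpha_i>0$. These conditions characterize the maximizers among feasible $\alpha$, and all maximizers have the same $\mu(\alpha)\in\R^n$.
\item $\E X_{\alpha,i,t}\le\Lambda t^2/2$ for all $i\in[n]$ and $|t|\le\gamma/\Lambda$.
\item If $0<s\le\gamma$ and $\Delta=b'_i-\mu_i(\alpha)\ge s$, then $V_{b'}(S+i)-V_{b'}(S)\ge s\Delta/(2\Lambda)\ge s^2/(2\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\alpha\ge0$ supported on $S$, the definition of $D(S)$ gives $\Phi(\alpha)\ge\gamma\|\alpha\|_1-\frac12D(S)^2$. The objective is thus at most $\frac12D(S)^2-\frac\gamma4\|\alpha\|_1$, and it vanishes at $\alpha=0$. This proves attainment and the inequalities in (a).

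The conditions in (b) are the optimality conditions for a differentiable concave function on an orthant. With \eqref{eq:sub}, they give $V_{b'}(S)=\frac12r(\alpha)^2$. If $\alpha$ and $\alpha'$ are both maximizers, then $\Phi$ is affine on the segment between them. Hence $\nabla\Phi(\alpha)$ is a subgradient at $\alpha'$, and so it equals $\nabla\Phi(\alpha')$.

Part (c) follows from Lemma~\ref{lm:curv}, \eqref{eq:const} and $r(\alpha)\le D$. For (d), the point $\alpha+te_i$ with $t=s/\Lambda$ raises the objective by at least $t\Delta-\Lambda t^2/2\ge t\Delta/2$.
\end{proof}

For the actual thresholds $b$, write $V(S)=V_b(S)$, let $\alpha(S)$ be a maximizer, and put $\mu(S)=\mu(\alpha(S))$. This vector depends on the random numbers only through $(b_i)_{i\in S}$. Define the tight and nearly tight sets
\[
\Z(S)=\{i\in S:\mu_i(S)=b_i\},\qquad \Near(S)=\{i\in S:\mu_i(S)\le b_i+2\tau\}.
\]
Since $\alpha(S)$ is supported on $\Z(S)$,
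\begin{equation}\label{eq:stable}
\Z(S)\subseteq S'\subseteq S\quad\Longrightarrow\quad\mu(S')=\mu(S).
\end{equation}

\subsection{Counting Nearly Tight Samples}

Call $i\in S$ \emph{critical} for $S$ if $b_i\ge\mu_i(S-i)+\tau$. For every real $z$, the law of $b_i$ satisfies
\begin{equation}\label{eq:tail}
\Pr(b_i\ge z-2\tau)\le\Pr(\tau E_i\ge z-2\tau)\le e^3\big(\Pr(b_i\ge z+\tau)+n^{-2}\big).
\end{equation}
Indeed, a shift by $3\tau$ changes the tail of $\tau E_i$ by a factor of at most $e^3$, and $\Pr(b_i\ne\tau E_i)=n^{-2}$.

\begin{lemma}\label{lm:count}
Fix an ordering $i_1,\dots,i_n$ of $[n]$, and let $S_\ell=\{i_1,\dots,i_\ell\}$. Then
\[
\E\,\big|\{\ell:i_\ell\in\Near(S_\ell)\}\big|\le e^3(K+1).
\]
Moreover, every set $S$ has at most $K$ critical samples, and $\E|\Near(S)|\le e^3(K+1)$ for fixed $S$.
\end{lemma}

\begin{proof}
Suppose $i\in S$ and $b_i<\mu_i(S-i)-2\tau$. Then $\alpha(S-i)$ meets the conditions of Lemma~\ref{lm:dual}(b) for $S$. Hence $\mu(S)=\mu(S-i)$ and $i\notin\Near(S)$. Since $\mu_i(S-i)$ is independent of $b_i$, we can apply \eqref{eq:tail} with $z=\mu_i(S-i)$ to get
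\begin{equation}\label{eq:near}
\Pr\big(i\in\Near(S)\big)\le e^3\big(\Pr(i\text{ is critical for }S)+n^{-2}\big).
\end{equation}

The sequence $V(S_\ell)$ is nondecreasing and lies in $[0,D^2/2]$. By Lemma~\ref{lm:dual}(d), it rises by at least $\tau^2/(2\Lambda)=D^2/(2K)$ whenever $i_\ell$ is critical for $S_\ell$. This happens at most $K$ times, and summing \eqref{eq:near} proves the first claim.

Now let $i$ be critical for $S$, and put $\Delta=b_i-\mu_i(S-i)$. Lemma~\ref{lm:dual}(d), concavity of the dual objective, and Lemma~\ref{lm:dual}(b) give, in turn,
\[
\frac{\tau\Delta}{2\Lambda}\le V(S)-V(S-i)\le\ip{b-\mu(S-i)}{\alpha(S)-\alpha(S-i)}\le\Delta\,\alpha_i(S).
\]
Thus $\alpha_i(S)\ge\tau/(2\Lambda)$, and there are at most $2\Lambda A/\tau\le K$ critical samples. Summing \eqref{eq:near} over $i\in S$ proves the last claim.
\end{proof}

\section{Minimum Norm Solutions at Finite Width}

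The next lemma transfers these results to the nonconvex problem \eqref{eq:target}.

\begin{lemma}\label{lm:finite}
Let $0<\omega\le\tau/2$ and $s=\omega^2/(16K\tau)$. Let $N\ge C_0K^8(\tau/\omega)^8(1+G\sigma/\gamma)^2$ for a large absolute constant $C_0$. With probability at least $1-1/n$, the following holds for every $S\subseteq[n]$. Problem \eqref{eq:target} is feasible, and every feasible $\theta$ with $R(\theta)\le R(\theta(S))+sA$ satisfies
\[
\max_{i\in[n]}|H_i(\theta)-\mu_i(S)|\le\omega,\qquad 2R(\theta)\le D(S)^2+D^2/K .
\]
\end{lemma}

\begin{proof}
Condition on $b$. Let $b'_i=b_i+2s\le3\gamma/4$ and $t=\omega/(2\Lambda)$. For each $W\subseteq[n]$, fix a maximizer $\alpha^W$ of \eqref{eq:dual} for $W$ and $b'$. These vectors do not depend on $\theta^0$.

\emph{Step 1: small sets suffice.} Given $S$, start from $W=\emptyset$. As long as some $i\in S$ has $\mu_i(\alpha^W)<b_i+s$, add it to $W$. By Lemma~\ref{lm:dual}(d), each addition raises $V_{b'}(W)$ by at least $s^2/(2\Lambda)$. We therefore reach a set $W\subseteq S$ with
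\begin{equation}\label{eq:core}
|W|\le J_0:=K\tau^2/s^2,\qquad \mu_i(\alpha^W)\ge b_i+s\quad\forall i\in S .
\end{equation}

\emph{Step 2: concentration.} Let $\theta^\alpha$ be the network with units $u_\alpha(\theta_j^0)$. We claim that with probability at least $1-1/n$, for all $\alpha=\alpha^W$ with $|W|\le J_0$ and all $i\in[n]$,
\begin{equation}\label{eq:good}
|H_i(\theta^\alpha)-\mu_i(\alpha)|\le s,\qquad \frac1N\sum_jX_{\alpha,i,\pm t}(\theta_j^0)\le\frac{\Lambda t^2}2+ts,\qquad 2R(\theta^\alpha)\le r(\alpha)^2+sA .
\end{equation}
Only finitely many dual vectors occur, so all maximizers here are almost surely unique. By \eqref{eq:disp}, Lemma~\ref{lm:curv} and $t\le A$, each of the variables
\[
h_i(u_\alpha)-h_i(\xi),\qquad X_{\alpha,i,\pm t}(\xi)/t,\qquad \|u_\alpha-\xi\|^2/A
\]
is at most $3G^2A$ in absolute value. Apply Hoeffding's inequality to these, Gaussian concentration to $H_i(\theta^0)$, and Lemma~\ref{lm:dual}(c). Each inequality in \eqref{eq:good} then fails with probability at most
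\[
4\exp\big(-c_0Ns^2/(G^2A+G\sigma)^2\big)
\]
for an absolute constant $c_0>0$. There are at most $(3n+1)(n+1)^{J_0}$ inequalities, and \eqref{eq:const} gives $G^2A+G\sigma\le K\tau(1+G\sigma/\gamma)$. It thus suffices that $N$ be a large constant times $K^3(\tau/s)^4(1+G\sigma/\gamma)^2\ln n$. This holds because $\tau/s=16K(\tau/\omega)^2$ and $\ln n\le K$.

\emph{Step 3: comparison.} Assume \eqref{eq:good}, fix $S$, and let $\alpha=\alpha^W$ for the set in \eqref{eq:core}. Then $\theta^\alpha$ is feasible for $S$, so $R(\theta)\le R(\theta^\alpha)+sA$. As $r(\alpha)\le D(W)\le D(S)$, we obtain
\[
2R(\theta)\le D(S)^2+3sA\le D(S)^2+D^2/K .
\]
For $l\in\operatorname{supp}\alpha$ we have $\mu_l(\alpha)=b_l+2s$. Hence $H_l(\theta^\alpha)\le H_l(\theta)+3s$ and $\mu_l(\alpha)\le\mu_l(S)+2s$. Average \eqref{eq:compare} over $(\xi,u)=(\theta_j^0,\theta_j)$, with both signs of $t$, to get
\[
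|H_i(\theta)-H_i(\theta^\alpha)|\le4sA/t+\Lambda t/2+s .
\]
Next, \eqref{eq:sub} and \eqref{eq:core} give
\[
\tfrac12r(\alpha(S))^2=V(S)\le\ip{\alpha(S)}{b-\mu(\alpha)}+\tfrac12r(\alpha)^2\le\tfrac12r(\alpha)^2 .
\]
Take expectations in \eqref{eq:compare} with $u=u_{\alpha(S)}$, again with both signs, to get
\[
|\mu_i(S)-\mu_i(\alpha)|\le2sA/t+\Lambda t/2 .
\]
Combining these bounds with \eqref{eq:good} and $\Lambda A\le K\tau/2$,
\[
|H_i(\theta)-\mu_i(S)|\le\frac{6sA}t+\Lambda t+2s\le\frac{3\omega}8+\frac\omega2+\frac\omega8=\omega .\qedhere
\]
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition \ref{pr:fragile}}

On $x>0$, a bias-free ReLU network computes $wx$ for some slope $w$. Interpolating a nonempty $S$ means $w\ge1/\min_{i\in S}x_i$. If the inequality is strict, shrinking the output layer lowers the norm and keeps interpolation. The optimal slope is therefore $1/\min_{i\in S}x_i$, and it is $0$ for $S=\emptyset$. It changes at every request. \qed

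\subsection{Proof of Lemma \ref{lm:exact}}

We need only consider a request with $F\cap T(S)=\emptyset$. Then $T(S)\ne S$, so \eqref{eq:target} is feasible, $T(S)=T_0(S)$, and $\theta(T(S))=\theta(S)$. The feasible regions for $T(S)\subseteq S\setminus F\subseteq S$ are nested. Order points by objective value and then lexicographically. The point $\theta(S)$ comes first in the largest region and belongs to the smallest, so $\theta(S\setminus F)=\theta(S)$. It follows that $T_0(S\setminus F)=T_0(S)$, and hence $T(S\setminus F)=T(S)$. \qed

\subsection{Proof of Theorem \ref{th:main}}

Let $\mathcal E$ be the event of Lemma~\ref{lm:finite} with $\omega=\tau/2$. Part (ii) holds on $\mathcal E$. Also, on $\mathcal E$, the set $T=T_0(S)$ satisfies
\begin{equation}\label{eq:sandwich}
\Z(S)\subseteq T\subseteq\Near(S)
\end{equation}
for every $S$. By \eqref{eq:stable}, $\mu(T)=\mu(S)$. For $i\in S\setminus T$, we then have
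\[
H_i(\theta(T))\ge\mu_i(S)-\tau/2\ge H_i(\theta(S))-\tau>b_i .
\]
Thus $\theta(T)$ is feasible for $S$, and so it equals $\theta(S)$. Hence $T(S)=T_0(S)$ for all $S$ on $\mathcal E$.

For (i), list the samples in order of deletion as $i_n,\dots,i_1$. Use a fixed order within each request, and put undeleted samples last. Let $S_\ell=\{i_1,\dots,i_\ell\}$. Suppose that $\mathcal E$ holds and that a request hits the certificate $T$, which was last computed on the set $S$. Let $i_\ell$ be the first element of $T$ in the list. It belongs to this request, and $T\subseteq S_\ell\subseteq S$. By \eqref{eq:stable} and \eqref{eq:sandwich}, we have $\mu(S_\ell)=\mu(S)$ and $i_\ell\in\Near(S_\ell)$.

On $\mathcal E$, the number of retrainings is therefore at most $|\{\ell:i_\ell\in\Near(S_\ell)\}|$. Off $\mathcal E$, it is at most $n$. By Lemma~\ref{lm:count}, its expectation is at most $e^3(K+1)+1$, which is at most $21K$ since $K\ge128$.

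For (iii), we have $T(S)\subseteq\Near(S)$ on $\mathcal E$, so $\E|T(S)|\le e^3(K+1)+1\le21K$. \qed

\subsection{Proofs of Corollaries \ref{cor:norm} and \ref{cor:two}}

Taking $u$ independent of $\xi$ shows that
\begin{equation}\label{eq:indep}
D(S)^2\le B(S)^2+\sigma^2p .
\end{equation}
Gaussian concentration also gives
\begin{equation}\label{eq:init}
\Pr\big(\|\theta^0\|_N>2\sigma\sqrt p\big)\le e^{-Np/2}\le1/n .
\end{equation}

\emph{Corollary~\ref{cor:norm}.} By \eqref{eq:indep}, we may take $D=2B$, and \eqref{eq:K} with $k\le p$ gives the bound on $K$. Since $\tau\le GD/4$, we have $D^2/K=\tau^2/\Lambda\le D\sigma/128\le\eta B^2$. By Theorem~\ref{th:main}(ii) and \eqref{eq:init},
\[
\|\theta(S)\|_N\le\sqrt{B(S)^2+2\eta B^2}+2\eta B .
\]
Squaring gives the claim.

\emph{Corollary~\ref{cor:two}(a).} Assumption~\ref{as:lip} holds with $G=\sqrt2$ and $k=2$, because $h_i$ depends only on $a^\top x_i$ and $a'^\top x_i$. Let $v$ be a uniformly random unit of the given network, independent of $\xi$, and set $u=\xi+v$. Then $\E|h_i(u)-h_i(v)|\le2\sigma=\gamma$, so $\E h_i(u)\ge\gamma$. Hence $D([n])\le B$, and \eqref{eq:K} gives the bound.

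\emph{Corollary~\ref{cor:two}(b).} Take $\gamma=\eta$, $k=p=m+1$ and $G=B=2\sqrt M$, noting that $M>1$. Consider a network that interpolates a nonempty $S$ and has $\frac12(\|c\|^2+\|A_1\|_F^2)\le M$. Let $a_j$ be the rows of $A_1$, and put $\nu=\sum_j|c_j|\|a_j\|\le\frac12(\|c\|^2+\|A_1\|_F^2)$. Draw $j$ with probability $|c_j|\|a_j\|/\nu$, and set
\[
u=\sqrt{(1+\eta)\nu}\,\big(\operatorname{sign}c_j,\ a_j/\|a_j\|\big).
\]
Then $\|u\|^2=2(1+\eta)\nu\le4M$, and $\E g(u,x)$ is $1+\eta$ times the output of the network. Hence $B(S)^2\le2(1+\eta)\nu_2(S)$. The function $f(\theta,\cdot)$ is a ReLU network whose weights are the projected units divided by $\sqrt N$, so its squared parameter norm is at most $\|\theta\|_N^2$. Now apply Corollary~\ref{cor:norm}. \qed

\subsection{Proof of Theorem \ref{th:deep}}

We approximate an arbitrary network by a mixture of small ones, applying Maurey's sampling argument (see \cite{Bar93}) layer by layer.

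\emph{The unit.} Let $q=\lceil(2ML/\eta)^2\rceil$ and $\Gamma=Lq^{L-2}$. Consider a tree of ReLU neurons with $L-1$ layers. Each leaf reads $x$, and every other neuron has $q$ children. The tree has at most $\Gamma$ neurons and $(m+1)\Gamma$ weights. Let $\mathcal W$ be the convex set on which the incoming weights of each leaf have Euclidean norm at most $1$, and those of each other neuron have $\ell_1$ norm at most $1$.

For $w\in\mathcal W$, all activations lie in $[0,1]$, the tree has path norm at most $1$, and $\|w\|^2\le\Gamma$. Replacing $w$ by $w'\in\mathcal W$ changes each activation by at most $\sqrt q\,\|w-w'\|$ plus the largest change among its children. The root output $z(w,x)$ is therefore $L\sqrt q$-Lipschitz on $\mathcal W$.

Let $\Pi$ denote Euclidean projection, let $\lambda=\sqrt\Gamma/\eta$, and define
\[
g((a,w),x)=\Pi_{[-2M,2M]}(a)\cdot z\big(\Pi_{\mathcal W}(\lambda w),x\big).
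\]
Assumption~\ref{as:lip} holds with $G=1+2M\lambda L\sqrt q$ and $k=p\le1+(m+1)\Gamma$. The function $f(\theta,\cdot)$ is a depth-$L$ ReLU network with path norm at most $\frac1N\sum_j|a_j|\le\|\theta\|_N$. Set $\gamma=\eta$ and $\sigma=\eta/\sqrt p$.

\emph{Sampling.} Take a depth-$L$ network with path norm $\nu\le M$ that interpolates a nonempty $S$. Remove neurons that no nonzero path reaches, and rescale the others layer by layer. We may then assume that the rows of $A_1$ have Euclidean norm $1$, the other hidden rows have $\ell_1$ norm $1$, and $\|c\|_1=\nu$.

We claim that for each neuron in layer $\ell$ there is a random tree with $\ell$ layers whose expected absolute error is at most $(\ell-1)/\sqrt q$ at every $x$. For $\ell=1$, use the neuron itself. For a neuron with incoming weights $(v_j)$, draw $q$ children independently with probabilities $|v_j|$, and give them weights $\operatorname{sign}(v_j)/q$. The resulting preactivation is unbiased and has standard deviation at most $1/\sqrt q$. Replacing each child by its random tree adds expected error at most $(\ell-2)/\sqrt q$. Since the ReLU is $1$-Lipschitz, the claim follows.

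Draw a last-layer hidden neuron $j$ with probability $|c_j|/\nu$, and let $w\in\mathcal W$ be its random tree. Set $u=\big((1+2\eta)\nu\operatorname{sign}c_j,\ w/\lambda\big)$. Then $\|u\|\le(1+2\eta)\nu+\eta$, and for $i\in S$,
\[
\E\,y_ig(u,x_i)\ge(1+2\eta)\big(1-\nu L/\sqrt q\big)\ge1+\eta .
\]
By \eqref{eq:indep}, $D(S)\le(1+2\eta)\nu_L(S)+2\eta$.

\emph{Conclusion.} The path norm bounds the output on the unit ball, so $\nu_L(S)\ge1$ and $M>1$. We may take $D=3M$, and \eqref{eq:K} gives the bound on $K$. Moreover, $D/\sqrt K\le\gamma/G\le\eta$. By Theorem~\ref{th:main}(ii) and \eqref{eq:init},
\[
\|\theta(S)\|_N\le D(S)+3\eta\le(1+2\eta)\nu_L(S)+5\eta\le(1+7\eta)\nu_L(S).\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{th:lower}}

Let $n_0=\lfloor p/\log_2(2q)\rfloor$, and index the inputs by $(l,j)\in[n_0]\times[q]$. Let $\mathcal H$ consist of the rows of a $q\times q$ Hadamard matrix and their negatives. By a volume argument, the ball of radius $B$ in $\R^p$ contains $2^p\ge(2q)^{n_0}$ points at pairwise distance at least $B/2$. Assign a distinct such point $u_v$ to each $v\in\mathcal H^{n_0}$, and set
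\[
g(u_v,(l,j))=\tfrac B4\,v_l(j).
\]
For each input, this function is $1$-Lipschitz on the chosen points. Extend it to $\R^p$ by $g(u,x)=\min_v\{g(u_v,x)+\|u-u_v\|\}$, which is also $1$-Lipschitz.

Any $y_l\in\{\pm1\}^q$ has coefficients of Euclidean norm $1$ in the basis of Hadamard rows, and hence of $\ell_1$ norm at most $\sqrt q$. So $y_l/\sqrt q$ is the mean of some distribution on $\mathcal H$. Drawing each $v_l$ from this distribution gives $\E g(u_v,(l,j))=2y_l(j)$. Thus $B([n])\le B$ for every labeling.

Now draw the labels uniformly at random. By exactness, the model held for $\{1,\dots,\ell\}$ is correct on sample $\ell$ with probability at least $3/4$. The law of the model held for $\{1,\dots,\ell-1\}$ does not depend on the label of sample $\ell$, so that model is correct on it with probability at most $1/2$. The two models therefore differ with probability at least $1/4$. Summing over $\ell$ gives at least $n/4$ expected changes, and some labeling attains this. \qed

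\subsection{Proof of Theorem \ref{th:practice}}

Apply Lemma~\ref{lm:finite} with the value of $\omega$ used in Algorithm~\ref{alg}, and call its event $\mathcal E$. The quantities $\tau/\omega$, $J$ and $D^2/(sA)$ are bounded by fixed powers of $K/\delta$. For large $C'$, the width condition of the lemma therefore holds, and $\varepsilon\le2sA$. On $\mathcal E$, the lemma applies to every output of the trainer.

\emph{One call to \textsc{Train}.} Work on $\mathcal E$. Each sample added to $W$ has $b_i-\mu_i(W)>\omega$. By Lemma~\ref{lm:dual}, there are at most $K\tau^2/\omega^2<J$ additions, so the loop ends at the break statement. At that point $\mu_i(W)\ge b_i-3\omega$ for all $i\in S$. By \eqref{eq:sub} and Lemma~\ref{lm:dual},
\[
V(S)-V(W)\le\ip{\alpha(S)}{b-\mu(W)}\le3\omega A,\qquad \ip{\alpha(W)}{\mu(W)-\mu(S)}\le0 .
\]
Take expectations in \eqref{eq:compare} with $\alpha=\alpha(W)$, $u=u_{\alpha(S)}$ and $t=\pm\omega_1/(2\Lambda)$. This gives
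\[
|\mu_i(S)-\mu_i(W)|\le3\omega A/|t|+\Lambda|t|/2\le\omega_1/2 .
\]
Since $\omega\le\omega_1/2$, we conclude that
\begin{equation}\label{eq:approx}
\max_{i\in[n]}|H_i(\tilde\theta)-\mu_i(S)|\le\omega_1\le\tau/2 .
\end{equation}
Hence $T$ satisfies \eqref{eq:sandwich}, and $\mu(T)=\mu(S)$. For $i\in S\setminus T$,
\[
H_i(\textsc{Solve}(T))\ge H_i(\tilde\theta)-\omega_1-\omega>b_i .
\]
The stored model is therefore feasible for $S$. It satisfies the norm bound for $T$, and so for every retain set containing $T$. If the trainer is exact, the model equals $\theta(S')$ whenever $T\subseteq S'\subseteq S$.

\emph{Part (i).} The counting argument for Theorem~\ref{th:main}(i) used only \eqref{eq:sandwich}, so it applies here. Each call to \textsc{Train} makes at most $J+1$ passes and $J+1$ trainer calls.

\emph{Part (ii).} It remains to bound $|T|$, which we do by a sample compression argument \cite{LW86}. Fix a retain set $S$ in the sequence and a set $W\subseteq S$ with $|W|\le J$. Condition on $(b_i)_{i\in W}$, and put $z_i=\mu_i(W)$. For $i\in S\setminus W$, the variables
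\[
Y_i=\mathbf 1\{b_i<z_i+\tau\}\,\big(1+e^{-3}\,\mathbf 1\{b_i\ge z_i-2\tau\}\big)
\]
are independent, and $\E Y_i\le1+n^{-2}$ by \eqref{eq:tail}. Thus $\E\prod_iY_i\le2$. By Markov's inequality and a union bound, with probability at least $1-1/n$ we have $\prod_iY_i\le2n(n+1)^{J+1}$ for all such pairs $(S,W)$.

On $\mathcal E$, the final working set has $b_i<z_i+\tau$ for all $i\in S$, and $b_i\ge z_i-2\tau$ for all $i\in T$. For this set, $\prod_iY_i\ge(1+e^{-3})^{|T|-J}$. Hence $|T|=O(J\ln n)$, which is at most $\bar K$ for large $C'$.

\emph{Part (iii).} Let $S$ be the retain set after the given request, and work on $\mathcal E$. The stored certificate was computed on some $S'\supseteq S$ and is contained in $S$, so $\mu(S')=\mu(S)$ by \eqref{eq:stable}. The stored certificate and the fresh one thus both have the form $\{i\in S:H_i(\tilde\theta)\le b_i+\tau\}$, for some $\tilde\theta$ satisfying \eqref{eq:approx}. They coincide, and so do the two models, unless some $i\in S$ has $|\mu_i(S)-b_i-\tau|\le\omega_1$.

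Such a sample is not tight, so $\mu_i(S)=z$ for $z=\mu_i(S-i)$, which is independent of $b_i$. Then $b_i$ lies in an interval of length $2\omega_1$ that is determined by $z$ and contained in $[z-2\tau,\infty)$. On this interval, the density of $\tau E_i$ is at most $\Pr(\tau E_i\ge z-2\tau)/\tau$. By \eqref{eq:tail} and Lemma~\ref{lm:count}, the probability that such a sample exists is at most
\[
\sum_{i\in S}\Big[n^{-2}+\frac{2\omega_1}\tau\,e^3\big(\Pr(i\text{ is critical for }S)+n^{-2}\big)\Big]\le\frac1n+\frac{42K\omega_1}\tau=\frac1n+\delta .
\]
Adding $\Pr(\mathcal E^c)\le1/n$ completes the proof. \qed

\end{document}
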